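# Limits of closed-form solvability for the largest β-Wishart-Laguerre eigenvalue and the Landauer conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forrester and Kumar evaluated the largest eigenvalue distribution of the $n\times n$ β-Wishart-Laguerre ensemble, and the Landauer conductance density for ideal leads, as finite sums when the Dyson index β and the Laguerre parameter $a$ are integers. We determine how far such evaluations extend, for all $n\ge2$, $\beta>0$ and $a>-1$. The largest eigenvalue distribution is elementary only in their cases. It is expressible by quadratures exactly when β is an integer, or $n=2$ and $a$ is an integer, or $\beta/2$ has denominator 3 or 4 and $(n,a)$ satisfies explicit congruences. We also list all parameters for which the conductance density is piecewise algebraic. This list contains new families, with unbounded $n$, in which $\beta/2$ has denominator 3. For $n\ge3$ it contains no other non-integer β.

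## 1. Introduction

Exact finite-size laws for the largest Wishart-Laguerre eigenvalue are used in multivariate statistics, wireless communication and the study of entanglement [1, 2]. An inverse Laplace transform turns them into the distribution of the Landauer conductance of a chaotic cavity [3]. For integer β and $a$, Forrester and Kumar [2] showed that the first law is an exponential polynomial and the second is piecewise polynomial, and they gave a recursion for the coefficients. They later obtained series for the conductance at integer β and general $a$ [4]. For $\beta=1$ and half-integer $a$ they found finite forms by computer algebra, without a general proof [5]; small cases appear in [6, 7].

There are indications that fractional β can be special too. Forrester and Rains [8] observed that the related Jacobi differential equation admits reductions at rational β, and decimation identities at $\beta=2/(r+1)$ describe certain interior eigenvalues [9]. These results do not decide when the largest eigenvalue or the conductance has a closed form.

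In this work we give two complete classifications. Theorem 1 shows that the range treated in [2] is exactly the range in which the largest eigenvalue distribution is elementary, and it finds all cases solvable by quadratures. Theorem 2 finds all piecewise algebraic conductance densities, in the manner of Schwarz's list for the Gauss hypergeometric function. To our knowledge, the cases with $n\ge3$ and non-integer β are new, as is the completeness of both lists.

Both theorems follow from the pattern of zeros in the Stokes matrices of the recursion. For $n=2$, and a more general weight, these matrices were recently computed by Adachi [10]. We obtain them for all $n$ by applying the contour method of Dotsenko and Fateev [11] to local solutions introduced in [4]. The passage from Stokes matrices to Galois groups follows Ramis and Mitschi [12, 13], and their relation to the monodromy of an inverse Laplace transform is a general principle from [14]. Our test for finite monodromy uses Hermitian forms and Galois conjugation, as in Beukers and Heckman [15].

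Section 2 states the result for the largest eigenvalue. Section 3 develops the machinery and proves it. Section 4 treats the conductance, and Section 5 summarises. Two appendices contain technical points.

## 2. Closed forms for the β-Wishart-Laguerre largest eigenvalue

Throughout, $n\ge2$, $\beta>0$ and $a>-1$. The eigenvalues have joint density proportional to

$$\prod_{l=1}^n x_l^a e^{-\beta x_l/2}\prod_{j<k}|x_k-x_j|^\beta,\qquad x_l>0, \tag{1}$$

and $Q(x)$ is the probability that none exceeds $x$. Put

$$\lambda=\beta/2,\qquad q=e^{2\pi i\lambda},\qquad w=e^{2\pi i a},\qquad \gamma=n[a+1+\lambda(n-1)]. \tag{2}$$

Let $\ell$ be the denominator of λ in lowest terms. For irrational λ put $\ell=\infty$, and read congruence modulo $\ell$ as equality. Thus $\ell\le2$ means that β is an integer, $\ell=3$ means $\beta=\frac23,\frac43,\frac83,\frac{10}3,\dots$, and $\ell=4$ means $\beta=\frac12,\frac32,\frac52,\dots$.

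A function is *elementary* if it lies in a field of meromorphic germs obtained from $\mathbb C(x)$ by finitely many adjunctions of algebraic functions, exponentials and logarithms. It is *Liouvillian*, or expressible by quadratures, if indefinite integrals may also be adjoined. The second class includes error functions, incomplete gamma functions and their iterated integrals.

**Theorem 1.** *The function $Q$ is elementary if and only if $a$ and β are integers. It is Liouvillian if and only if one of the following holds.*

- **(Q1)** *β is an integer.*
- **(Q2)** *$n=2$ and $a\in\mathbb Z$.*
- **(Q3)** *$\ell=3$, and either $n\equiv1\pmod 3$ or $a+(n-2)\lambda\in\mathbb Z$.*
- **(Q4)** *$\ell=4$, and either $n\equiv1\pmod4$ with $a\in\mathbb Z+\frac12$, or $n\equiv2\pmod 4$ with $a\in\mathbb Z$.*

*In these cases the distribution function of every ordered eigenvalue is obtained from constants and functions $x^ce^{dx}$ by finitely many additions, multiplications and integrations.*

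For example, when $\beta=2/3$ and $a=0$, the function $Q$ is Liouvillian exactly when $3\nmid n$. For fixed $a$ and non-integer β, the list never contains three consecutive sizes. The new families therefore cannot be reached by a scheme that, like the one in [2], produces a closed form for each smaller size on the way.

## 3. Stokes matrices of the recursion

### 3.1. The differential equation

For an increasing tuple $t$, write $\Delta(t)=\prod_{j<k}(t_k-t_j)$. Give the increasing real $n$-tuples the measure $\Delta(t)^\beta\prod|t_l|^a\,dt$. Let $\rho_k(g)$ be the density of $g=\sum t_l$ on the region where $k$ points exceed 1 and the others lie in $(0,1)$. Define $\sigma_k(g)$ in the same way, with $k$ points negative and the others in $(0,1)$. These functions are locally integrable, with $\rho_k=0$ for $g<k$ and $\sigma_k=0$ for $g>n-k$.

Put $R_k(s)=\int e^{-sg}\rho_k(g)\,dg$. By scaling, the probability that exactly $k$ eigenvalues exceed $x$ is a constant multiple of $s^\gamma R_k(s)$, where $s=\lambda x$. In particular $Q\propto s^\gamma R_0$.

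Let $H_p$ be the multiple integral $R_k$ with the extra factor $\binom np^{-1}s^pe_p(1-t_1,\dots,1-t_n)$, where $e_p$ is the elementary symmetric polynomial. In these variables the recursion of [2] reads

$$(n-p)H_{p+1}=[(n-p)s+b_p]H_p+sH_p'-p[1+\lambda(n-p)]\,sH_{p-1} \tag{3}$$

for $0\le p\le n$, where $b_p=p[a+1+\lambda(2n-p-1)]$. It holds for every $k$ [5, eq. (2.16)]. The equation for $p=n$ is the identity $(s^\gamma H_n)'=ns^\gamma H_{n-1}$.

Since $H_0$ determines the other components, we also regard (3) as a scalar equation of order $n+1$ for $H_0$. It has the basis $R_0,\dots,R_n$, a regular singularity at 0, and no other finite singularity. If a solution has the form $s^\nu$ times a power series with non-zero constant term, the coefficients of $s^\nu$ in (3) give

$$\prod_{p=0}^n(\nu+b_p)=0. \tag{4}$$

### 3.2. Local solutions

For $0\le j\le n$, write $m=n-j$ and set

$$\eta_j=n+ma+\lambda[j(j-1)+m(m-1)]>0. \tag{5}$$

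Following [4, eq. (3.21)], but using principal powers, define

$$F_j(z)=\int\delta\Big(1-\sum u_i-\sum v_l\Big)\Delta(u)^\beta\Delta(v)^\beta\prod_i u_i^a\prod_l(1+zv_l)^a\prod_{i,l}\big(1+z(v_l-u_i)\big)^\beta\,du\,dv. \tag{6}$$

Here $u$ and $v$ are increasing positive tuples of lengths $m$ and $j$. The function $F_j$ is holomorphic in both open half-planes and in $|z|<1$, and $F_j(0)>0$. Put

$$\phi_j^\pm(g)=(g-j)^{\eta_j-1}F_j(g-j),\qquad \pm\operatorname{Im}g>0.$$

These functions extend continuously to non-integer real $g$ (Appendix A). Below, $\binom kj_q$ is the Gaussian binomial coefficient.

**Lemma 1.** *For non-integer real $g$,*

$$\rho_0=\sum_{k<g}\xi_k\phi_k^+,\qquad \xi_k=(-1)^kq^{-k(k-1)/2}, \tag{7}$$

$$\phi_j^+=\sum_{j\le k<g}A_{jk}\phi_k^-\quad(g>j),\qquad \phi_j^+=\sum_{g<k\le j}B_{jk}\phi_k^-\quad(g<j). \tag{8}$$

*All indices lie in $\{0,\dots,n\}$, and the triangular matrices $A$ and $B$ have entries*

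$$A_{j,j+d}=q^{-jd}\binom{j+d}{d}_q\,\prod_{r=0}^{d-1}(1-q^{j+r}), \tag{9}$$

$$B_{j,j-d}=e^{i\pi(\eta_j+\eta_{j-d}+ad)}\binom{m+d}{d}_q\,\prod_{r=0}^{d-1}(1-w^{-1}q^{-m-r}). \tag{10}$$

*Proof.* Put $z=g-j$ and take the points $zu_i$ and $1+zv_l$ as integration variables. Their sum is $g$, and the modulus of the integrand becomes the density of the measure in Section 3.1.

Let $z>0$. All $v$-points exceed 1. Each pair in which a $u$-point lies above a $v$-point contributes the phase $q^{\mp1}$. When $k$ points exceed 1, the sum over the choices of the $j$ $v$-points counts shuffles by inversions. Hence

$$\phi_j^\pm=\sum_{j\le k<g}\binom kj_{q^{\mp1}}\rho_k\qquad(g>j). \tag{11}$$

Let $z<0$. All $u$-points are negative and all $v$-points lie below 1. Each negative $v$-point contributes $e^{\pm i\pi a}$, and each inverted pair contributes $q^{\pm1}$. Including the phase of $z^{\eta_j-1}$, we get

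$$\phi_j^\pm=-e^{\pm i\pi\eta_j}\sum_{m\le k<n-g}e^{\pm i\pi a(k-m)}\binom km_{q^{\pm1}}\sigma_k\qquad(g<j). \tag{12}$$

Now use the $q$-binomial theorem

$$\sum_{r=0}^d(-1)^rq^{r(r-1)/2}\binom dr_q y^r=\prod_{r=0}^{d-1}(1-yq^r).$$

At $y=1$ it shows that the matrix $\binom kj_q$ has inverse $(-1)^{k-j}q^{(k-j)(k-j-1)/2}\binom kj_q$. Inverting (11) gives (7).

Next eliminate the $\rho_k$ between the two signs of (11), using $\binom kj_{1/q}=q^{-j(k-j)}\binom kj_q$. The coefficient of $\phi^-_{j+d}$ in $\phi_j^+$ is

$$\binom{j+d}d_q\sum_r(-1)^rq^{r(r-1)/2}\binom dr_q q^{-j(d-r)}.$$

Similarly, by (12), the coefficient of $\phi^-_{j-d}$ is

$$e^{i\pi(\eta_j+\eta_{j-d})}\binom{m+d}d_{1/q}\sum_r(-1)^rq^{-r(r-1)/2}\binom dr_{1/q}q^{m(d-r)}e^{i\pi a(d-2r)}.$$

The $q$-binomial theorem sums these to (9) and (10). ∎

Define $I_j^\pm(s)=\int e^{-sg}\phi_j^\pm(g)\,dg$ along a ray from $j$ in direction θ, where $0<\pm\theta<\pi$ and $|\theta+\arg s|<\pi/2$. Write $F_j=\sum_rf_{jr}z^r$. Then $I_j^+$ and $I_j^-$ are the Borel sums of

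$$e^{-js}s^{-\eta_j}\sum_{r\ge0}f_{jr}\,\Gamma(\eta_j+r)\,s^{-r} \tag{13}$$

on $-\frac{3\pi}2<\arg s<\frac\pi2$ and $-\frac\pi2<\arg s<\frac{3\pi}2$, respectively.

The rays may be rotated onto the real axis (Appendix A). By (11), each of the vectors $I^\pm=(I_j^\pm)$ is then a basis of solutions of (3). Lemma 1 gives

$$R_0=\sum_{k=0}^n\xi_kI_k^+,\qquad I^+(s)=AI^-(s)\ \ (\arg s=0),\qquad I^+(se^{-2\pi i})=BI^-(s)\ \ (\arg s=\pi). \tag{14}$$

With $D=\operatorname{diag}(e^{2\pi i\eta_j})$, the formal monodromy is $D^{-1}$ and the Stokes matrices are $A$ and $D^{-1}B$.

### 3.3. The pattern of zeros

Put $C=A-B$. Its entries are Laurent polynomials in $q,w$ with integer coefficients. For $j\ne k$, draw an arrow $j\to k$ when $C_{jk}\ne0$. Congruences are modulo $\ell$ unless stated otherwise.

**Lemma 2.**

(a) *$j\to j+d$ if and only if none of $j,\dots,j+d$ is $\equiv0$.*

(b) *With $m=n-j$, we have $j\to j-d$ if and only if $(m\bmod\ell)+(d\bmod\ell)<\ell$ and $a+r\lambda\notin\mathbb Z$ for all integers $m\le r<m+d$.*

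(c) *For $d<\ell$, we have $j\to j-d$ if and only if $j\to j-1\to\dots\to j-d$. If $a\in\mathbb Z+\lambda\mathbb Z$, there are no arrows of length $d\ge\ell$.*

(d) *If there is a directed cycle, then $j\leftrightarrow j+1$ for some $j$.*

*Proof.* By the $q$-Lucas theorem, $\binom{m+d}d_q\ne0$ exactly when $(m\bmod\ell)+(d\bmod\ell)<\ell$. With (9) and (10), this gives (a) and (b). Part (c) follows from (b).

A cycle contains a downward arrow $j\to j-d$, and its upward arrows must cover the interval $[j-d,j]$. By (a), no integer in that interval is $\equiv0$. Thus $d<\ell$, and (a) and (c) give $j-1\leftrightarrow j$. ∎

### 3.4. Proof of Theorem 1

Let $G$ be the differential Galois group of (3) over $\mathbb C(s)$, and let $G^0$ be its identity component. We use two standard results.

- If the only singularities are a regular one at 0 and an irregular one at ∞, then $G$ is the Zariski closure of the group generated by the formal monodromy, the exponential torus and the Stokes matrices at ∞. This is Ramis's theorem [12, Theorem 8.10], [13].
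- If a solution is Liouvillian, then $G^0$ acts as a solvable group on the span of its $G$-orbit [12, Section 1.5].

In the basis $I^+$, the algebraic group $G$ is therefore generated by $A$, $B$, $D$ and the torus $T=\{\operatorname{diag}(\tau^j):\tau\in\mathbb C^*\}$. Every $\xi_k$ in (14) is non-zero, so the $T$-orbit of $R_0$ spans all solutions.

*Necessity.* If $Q$ is Liouvillian, then $G^0$ is solvable. Its Lie algebra contains the logarithms of the unipotent matrices $A$ and $D^{-1}B$. Being stable under conjugation by $T$, it contains each diagonal of these logarithms separately. In particular it contains the first superdiagonal $X$ of $A$ and the first subdiagonal $Y$ of $D^{-1}B$.

By Lie's theorem, $[X,Y]$ is nilpotent. It is also diagonal, so it vanishes. The partial sums of its diagonal entries are $X_{j,j+1}Y_{j+1,j}$. Hence there is no pair $j\leftrightarrow j+1$. By Lemma 2, this says that each $j=1,\dots,n-1$ satisfies

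$$j\equiv0,\quad\text{or}\quad j\equiv-1,\quad\text{or}\quad j\equiv n,\quad\text{or}\quad a+(n-j-1)\lambda\in\mathbb Z. \tag{15}$$

*Sufficiency.* If (15) holds, the graph is acyclic by Lemma 2(d). A reordering of the basis then makes all generators of $G$ triangular. So the differential module of (3) has a complete flag of submodules.

The system is defined over the principal ideal domain $\mathbb C[s,s^{-1}]$, so the flag can be realised by a change of basis over this ring. The resulting triangular system has Laurent polynomial entries. Its diagonal entries have the form $d+c/s$, because 0 is regular singular and ∞ has Poincaré rank at most one. Variation of constants now expresses every $R_k$ in the form stated in the theorem.

*Solving (15).* For $\ell\le2$ the condition always holds. For $n=2$ and $\ell\ge3$ it says $a\in\mathbb Z$. For $\ell=3$ it constrains only $j\equiv1$, which gives (Q3).

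Let $\ell\ge4$ and $n\ge3$. Each of the last two alternatives in (15) covers at most one residue class, and together they must cover $j=1$ and $j=2$. So $n\equiv1$ or $2$, and therefore $n>\ell$. If $\ell\ge5$, then $j=3$ is left uncovered. If $\ell=4$, the two possibilities give (Q4).

*The elementary case.* If $Q$ is elementary, then $G^0$ is commutative (Appendix B). The unipotent Stokes matrices lie in $G^0$, so they commute with $T$ and equal the identity. Now $A_{12}=q^{-1}(1-q^2)=0$ gives $\beta\in\mathbb Z$, and $B_{n,n-1}=0$ gives $a\in\mathbb Z$. The converse is the result of [2]. ∎

## 4. Algebraic distributions of Landauer conductance

For ideal leads, the transmission eigenvalues $T_l\in(0,1)$ have density proportional to $\prod T_l^a\prod_{j<k}|T_k-T_j|^\beta$. The conductance is their sum, so its density $P_g$ is proportional to $\rho_0$. Leads with $n\le n'$ channels give $a=\beta(n'-n+1)/2-1$ with $\beta=1,2,4$. As in [2], we keep the name for other parameters. We call $P_g$ *piecewise algebraic* if it agrees with an algebraic function on each interval between consecutive integers.

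**Theorem 2.** *The density $P_g$ is piecewise algebraic if and only if one of the following holds.*

- **(P1)** *$a$ and β are integers.*
- **(P2)** *β is an odd integer and $a\in\mathbb Z+\frac12$.*
- **(P3)** *$\ell=3$, and either $a\in\mathbb Z$ with $n\not\equiv0\pmod3$, or $a+\lambda\in\mathbb Z$ with $n\not\equiv2\pmod3$.*
- **(P4)** *$n=2$, both $a$ and β are rational, and either $a\in\mathbb Z$ or β is an odd integer.*
- **(P5)** *$n=\ell=3$ and $a-\lambda\in\mathbb Z+\frac12$.*

*It is piecewise polynomial exactly in case (P1). In cases (P1)–(P4), each piece has the form*

$$P_g(g)=p(g)+\sum_{k:\ \eta_k\notin\mathbb Z}p_k(g)\,|g-k|^{\eta_k-1} \tag{16}$$

*with polynomials $p$ and $p_k$.*

Case (P1) is the result of [2], and (P2) contains the forms observed in [5]. As an example of (P3), take $n=4$, $\beta=2/3$ and $a=0$. With $y=|g-2|$, we show below that

$$\frac{243}{8}P_g(g)=\begin{cases}\dfrac{412}{13}-114y^2+560y^4+28y^6-\dfrac{6561}{13}\,y^{13/3},&0\le y\le1,\\[2mm](2-y)^7,&1\le y\le2.\end{cases} \tag{17}$$

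### 4.1. Monodromy

Write $\phi_j=\phi_j^+$, and let $V$ be the span of these functions. Taking $g>n$ in (7) gives the relation $\sum_{k=0}^n\xi_k\phi_k=0$.

**Lemma 3.** *Any $n$ of the functions $\phi_0,\dots,\phi_n$ are linearly independent.*

*Proof.* Suppose $\sum c_j\phi_j=0$. Deform the ray defining each $I_j^+$ into the segment from $j$ to $i$, followed by one common ray. The integrals over the common ray cancel, so $\sum c_jI_j^+$ is entire.

Since $b_0=0$ and $b_p>0$ for $p\ge1$, equation (4) shows that a non-zero entire solution cannot vanish at 0. The entire solutions therefore span at most one dimension. So $(c_j)$ is proportional to $(\xi_j)$, which has no zero entry. ∎

By (8) and Morera's theorem, the elements of $V$ continue to the lower half-plane through each real interval between integers. The continuations of $\phi_j$ just to the right and just to the left of $k$ differ by $C_{jk}\phi_k^-$. On $(k,k+1)$ we have $\phi_k^-=\phi_k^+$. The monodromy around $k$ is therefore

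$$M_k\phi_j=\phi_j-C_{jk}\phi_k,\qquad\text{and in particular}\quad M_k\phi_k=e^{2\pi i\eta_k}\phi_k. \tag{18}$$

Only $0,\dots,n$ can be finite singular points (Appendix A). Let $\mathcal M\subset GL(V)$ be generated by $M_0,\dots,M_n$.

By (7), $P_g$ is piecewise algebraic exactly when all $\phi_j$ are algebraic. This is equivalent to finiteness of $\mathcal M$, because the symmetric functions of a finite orbit are single-valued and hence rational (Appendix A). If $P_g$ is piecewise polynomial, then $C=0$, which gives (P1) as at the end of Section 3.4.

We record two formulas. First, if $\ell\ge3$ and $\eta_j,\eta_{j+1}\notin\mathbb Z$, then (9) and (10) give

$$\kappa_j:=\frac{C_{j,j+1}C_{j+1,j}}{C_{jj}C_{j+1,j+1}}=\frac{\sin\pi j\lambda\ \sin\pi(j+1)\lambda\ \sin\pi(n-j)\lambda\ \sin\pi\big(a+(n-j-1)\lambda\big)}{\sin^2\pi\lambda\ \sin\pi\eta_j\ \sin\pi\eta_{j+1}}. \tag{19}$$

For $n=\ell=3$, this reduces to

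$$\kappa_1=\frac{\sin2\pi\lambda}{\sin2\pi\lambda-\sin2\pi a}. \tag{20}$$

Second, suppose that $a+(n-1-c)\lambda\in\mathbb Z$ for an integer $c$. Then $j+1\to j$ exactly when $j\not\equiv n$ and $j\not\equiv c$, and

$$\eta_j\in\lambda E_j+\mathbb Z,\qquad E_j=j(j-1)+(n-j)(c-j). \tag{21}$$

Both statements are symmetric in $n$ and $c$.

### 4.2. The listed cases are algebraic

Let $K=\{k:\eta_k\notin\mathbb Z\}$. In cases (P1)–(P4), every arrow starts outside $K$ and ends in $K$. This follows from Lemma 2:

- In (P1) there are no arrows, and $K$ is empty.
- In (P2), $K=\{j:n-j\text{ is odd}\}$, and the arrows are $j+1\to j$ with $j\in K$.
- Case (P3) means that $\{n,c\}\equiv\{1,2\}$ or $\{0,1\}$. In the first case $E_j\equiv2(j-1)^2$, and the arrows have residues $1\to0$ and $1\to2$. In the second, $E_j\equiv2j(j-1)$, and they have residues $1\to2$ and $0\to2$.
- Consider (P4), outside (P1) and (P2). If $a\in\mathbb Z$, then $K=\{0,2\}$ and all arrows start at 1. If β is odd, then $K=\{0,1\}$ and all arrows start at 2.

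By (18), the functions

$$F_k(g-k)\quad(k\in K),\qquad\qquad \phi_j-\sum_{k\in K}\frac{C_{jk}}{C_{kk}}\phi_k\quad(j\notin K)$$

are single-valued, and hence rational. They have no poles, since $F_k$ is regular at 0 and the boundary values (11) and (12) are locally integrable. They are thus polynomials, and (7) gives (16). All the $\eta_k$ are rational, so (16) is algebraic.

In (P5) we have $M_3=1$, and there are no arrows between 0 and $\{1,2\}$. So $M_0$ changes the sign of $\phi_0$ and fixes $\phi_1,\phi_2$, while $M_1$ and $M_2$ fix $\phi_0$. On the plane spanned by $\phi_1,\phi_2$, the maps $M_1$ and $M_2$ have non-trivial eigenvalues $q$ and $-1$, and $\kappa_1=\frac12$ by (20). By (18), these data determine the pair up to rescaling the basis. The pair is therefore conjugate to

$$\begin{pmatrix}q&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

and $\mathcal M$ is finite.

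*Derivation of (17).* Here $(\eta_j)=(8,6,\frac{16}3,6,8)$ and $(b_p)=(0,3,\frac{16}3,7,8)$. By (4) and (13), the polynomial $F_2$ is constant. By (7), the intervals $(1,2)$ and $(2,3)$ share the same polynomial $p$. The growth of (6) gives $\deg p\le7$, and the symmetry $g\mapsto4-g$ makes $p$ even in $g-2$.

So for $y\le1$ the density is a combination of $1,y^2,y^4,y^6$ and $y^{13/3}$. For $1\le y\le2$ it is a multiple of $(2-y)^7$. Since $\eta_1=6$, the two expressions agree at $y=1$ through the fourth derivative. These five conditions and the normalisation give (17).

### 4.3. There are no other cases

Suppose that $\mathcal M$ is finite. Then every $\eta_j$ is rational. Since $\eta_n=n+\lambda n(n-1)$ and $\eta_0-\eta_n=na$, both λ and $a$ are rational. Call $k$ a *head* if some arrow ends at $k$. We have three constraints.

- **(F1)** If $k$ is a head, then $\eta_k\notin\mathbb Z$.
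- **(F2)** If $j$ is a head and $j\to k$, then $k\to j$.
- **(F3)** If $j\leftrightarrow j+1$, then $0<\kappa_j<1$. This remains true after replacing $(a,\lambda)$ by $(ta,t\lambda)$ modulo integers, for any integer $t$ coprime to both denominators.

To see these, choose an invariant positive definite Hermitian form on $V$. For a head $k$, the map $M_k\ne1$ is a unitary reflection with root $\phi_k$. Thus $C_{kk}\ne0$ and

$$C_{jk}=C_{kk}\,\frac{\langle\phi_j,\phi_k\rangle}{\langle\phi_k,\phi_k\rangle}.$$

This gives (F1) and (F2). It also identifies $\kappa_j$ with the squared cosine of the angle between $\phi_j$ and $\phi_{j+1}$, which are independent by Lemma 3. On their span, $M_j$ and $M_{j+1}$ have matrices over $\mathbb Q(q,w)$. Galois conjugates of these matrices again generate a finite group, which proves (F3).

**Case I: $a+r\lambda\notin\mathbb Z$ for $r=0,\dots,n-1$.**

Here $n\to k$ for all $k<n$. Since $0\not\to n$, (F2) shows that $n$ is not a head. In particular $n-1\not\to n$, so $n\equiv0$ or $1$, and $n\ge\ell$.

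If $n>\ell$, then $n-1\to n-1-\ell$. The reverse arrow is excluded by Lemma 2(a), which contradicts (F2). Hence $n=\ell$. For $n=2$ we are in (P4). For $n\ge3$, any two of the vertices $1,\dots,n-1$ are joined in both directions.

*Let $n=3$*, and let ν be the denominator of $a$. By (20) and (F3),

$$\frac{\sin2\pi ta}{\sin2\pi t\lambda}<0\qquad\text{for all $t$ coprime to $3\nu$}.$$

If $3\nmid\nu$, the choice $t\equiv1\pmod3$, $t\equiv-1\pmod\nu$ reverses the sign at $t=1$. So $3\mid\nu$, and the hypothesis of Case I excludes $\nu=3$.

Conjugate so that $a=1/\nu$. Every $t$ coprime to ν with $0<t<\nu/2$ must then satisfy $t\equiv1\pmod 3$. For $\nu>6$ this fails: take $t=2$ if ν is odd, $t=\nu/2-1$ if $4\mid\nu$, and $t=\nu/2-4$ otherwise. So $\nu=6$, and the sign condition is (P5).

*Let $n\ge4$.* In $\mathbb R/\mathbb Z$, put $\theta_m=\eta_{n-m}=ma+2m^2\lambda$. By (F1), $\theta_m\ne0$ for $1\le m\le n$. The formula for $\theta_m$ gives

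$$4\lambda=\theta_2-2\theta_1,\qquad\theta_3=3\theta_2-3\theta_1,\qquad\theta_4=6\theta_2-8\theta_1,\qquad\theta_5=10\theta_2-15\theta_1.$$

The roots of $M_{n-1},M_{n-2},M_{n-3}$ are independent and pairwise non-orthogonal. These reflections thus generate a finite irreducible reflection group of rank three, and no two of them commute.

By Shephard and Todd [16], such a group is either monomial or one of $G_{23},\dots,G_{27}$. In a monomial group, reflections of order greater than two are diagonal, and so commute. In the other five groups, every reflection has order two or three. Hence either two of $\theta_1,\theta_2,\theta_3$ equal $\frac12$, or all three lie in $\{\frac12,\pm\frac13\}$.

In both cases, the condition $\theta_3=3(\theta_2-\theta_1)\ne0$ forces one of $\theta_1,\theta_2$ to be $\frac12$ and the other to be $\pm\frac13$. The denominator of $4\lambda$ is then divisible by 3, so $n=\ell\ge6$. But $\theta_1=\frac12$ gives $\theta_4=0$, and $\theta_2=\frac12$ gives $\theta_5=0$. Both contradict (F1).

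**Case II: $a+(n-1-c)\lambda\in\mathbb Z$ for some $c\in\{0,\dots,n-1\}$.**

For $\ell\le2$ this is (P1) or (P2). Let $\ell\ge3$, and put $J=\min(n,\ell-1)\ge2$. We have $1\to2\to\dots\to J$. By (F2), $j\leftrightarrow j+1$ for $2\le j<J$, so neither $n$ nor $c$ is congruent to such a $j$. We claim that

$$\{n,c\}\equiv\{N,\varepsilon\}\qquad\text{with}\quad\varepsilon\in\{0,1\},\quad J\le N\le J+1+\varepsilon.$$

If $n<\ell$, take $N=n$ and $\varepsilon=c$. If $n\ge\ell$, the residues of $n$ and $c$ lie in $\{-1,0,1\}$. They are not both $-1$, since $2\to1\to0$ would contradict (F2). Take $\varepsilon=1$ if the residue 1 occurs, and $\varepsilon=0$ otherwise. This proves the claim.

Conjugate so that $\lambda=1/\ell$, and write $[x]=\sin(\pi x/\ell)$. Equations (19) and (21) give

$$\kappa_j=\frac{[j]\,[j+1]\,[n-j]\,[c-j]}{[1]^2\,[E_j]\,[E_{j+1}]}.$$

This expression is symmetric in $n,c$ and has period $\ell$ in each. We may therefore replace $n,c$ by $N,\varepsilon$. Then

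$$E_j=(j-\varepsilon)(2j-L),\qquad L=N+1-\varepsilon,\qquad 2\le L\le J+2.$$

*If $L=2j$ is even*, then $E_j=0$ and $j\le J$. The vertices $2,\dots,J$ are heads, so (F1) forces $j=1$. This gives $\varepsilon=1$ and $N=J=2$.

*If $L=2j+1$ is odd*, then $1\le j<J$. Should $j>\varepsilon$, we would have $j\leftrightarrow j+1$ and

$$\kappa_j=\frac{[j]\,[j+1]\,[j+\varepsilon]\,[\varepsilon-j]}{[1]^2\,[\varepsilon-j]\,[j+1-\varepsilon]}=\frac{[j+\varepsilon]^2}{[1]^2}\ge1,$$

contrary to (F3). So $j=\varepsilon=1$ and $N=3$. If $J=3$, then $\ell\ge4$ and $2\leftrightarrow3$. Since $E_3=6$, (F1) excludes $\ell=6$. For the other $\ell\ge4$,

$$\kappa_2=\frac1{1-2\cos(2\pi/\ell)}\notin(0,1).$$

Hence $J=2$.

For either parity we have found $J=2$, $\varepsilon=1$ and $N\in\{2,3\}$. If $n<\ell$, this means $n=2$ and $a\in\mathbb Z$, which is in (P4). If $n\ge\ell$, it means $\ell=3$ and $\{n,c\}\equiv\{1,2\}$ or $\{0,1\}$, which is (P3). This completes the proof of Theorem 2. ∎

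The same list applies to the distribution function $Q_F$ of the largest eigenvalue in the unit-trace ensemble, since $Q_F(y)\propto y^{\gamma-1}P_g(1/y)$ [2, 3]. Indeed, γ is rational throughout the list. Conversely, if $Q_F$ is piecewise algebraic, its exponents $\eta_1-1$ at $y=1$ and $\eta_n-1$ at $y=1/n$ are rational, and hence so is γ.

## 5. Summary and conclusion

For $n\ge2$, the integrality assumptions of Forrester and Kumar are necessary for an elementary largest eigenvalue distribution and for a piecewise polynomial conductance density. Allowing quadratures adds families of unbounded size for the largest eigenvalue, in which $\beta/2$ has denominator 3 or 4. Allowing algebraic functions adds such families for the conductance, with denominator 3. For $n\ge3$, no other non-integer β occurs in the respective lists.

Theorem 2 concerns algebraic functions. We have not classified the conductance densities that are elementary or Liouvillian without being algebraic, although (18) gives their monodromy for all parameters.

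## Appendix A. Estimates for the local solutions

*Boundary values.* For $a\ge0$, the integrand of (6) is bounded locally uniformly in $z$. For $a<0$, the factors $(1+zv_l)^a$ are bounded when $\operatorname{Re}z\ge0$. Near a negative real $z\ne-j$, use $|1+zv|\ge\big|1-|z|v\big|$.

On the simplex, the $n$ numbers $u_i$ and $v_l-1/|z|$ have sum $1-j/|z|$, which stays away from zero. So at each point at least one of them stays away from zero. Split the simplex accordingly, and eliminate that variable with the delta function. This shows that the integrand is uniformly bounded in $L^p$ for any $p>1$ with $pa>-1$.

Vitali's theorem now gives continuity of $\phi_j^\pm$ at all real $g\ne0,j$. In particular, (8) continues the $\phi_j$ through the whole of $(-\infty,0)$ and $(n,\infty)$.

*Growth.* Since $|1+zv|\ge|\operatorname{Im}z|/|z|$, the function $F_j$ grows at most polynomially in closed subsectors of either half-plane. This justifies the definition of $I_j^\pm$ and the deformation in Lemma 3. It also gives, for some positive integers $N_1,N_2$,

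$$|\phi_j^\pm(g)|\le\text{const}\cdot(1+|g|)^{N_1}|\operatorname{Im}g|^{-N_2}.$$

A single-valued holomorphic function $f$ on $\mathbb C\setminus\{0,\dots,n\}$ with such a bound is rational. To see this, take a real point $g_0$ and let $r$ be half its distance from $\{0,\dots,n\}$. On the circle $|g-g_0|=r$ we have $|(g-g_0)^2-r^2|=2r|\operatorname{Im}g|$. The maximum principle, applied to $f(g)\big((g-g_0)^2-r^2\big)^{N_2}$, then gives power bounds for $f$ at each puncture and at infinity.

*Rotation of the rays.* In $I_j^\pm$, absorb $|z|$ into $u$ and $v$, and let $\Sigma=\sum u_i+\sum v_l$. As θ tends to $0$ or $\pm\pi$, with $s$ real of the appropriate sign, the integrand is dominated by a constant times

$$(1+\Sigma)^{N_3}e^{-|s|\Sigma/2}\prod u_i^a\prod|1-v_l|^{\min(a,0)}$$

for some $N_3$. This is integrable, so dominated convergence gives (14).

## Appendix B. Elementary solutions

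We show that $G^0$ is commutative if $R_0$ is elementary. Results of this kind are due to Rosenlicht and Singer [17]. We include a proof using the differentials of Ax and Rosenlicht [18].

Let $\mathcal L$ be an elementary extension of $\mathbb C(s)$ containing $R_0$. Each transcendental step in its tower adjoins one member of a pair $(y_i,z_i)$ with $z_i'=y_i'/y_i$, the other member being already present. For a derivation ∂ of $\mathcal L$, put $\omega_i(\partial)=\partial y_i/y_i-\partial z_i$. A derivation over $\mathbb C(s)$ is determined by these values, and they can be prescribed freely. Let $\partial_i$ be the dual basis.

We have $\omega_i(d/ds)=0$ and $\omega_i([\partial,\tilde\partial])=\partial\,\omega_i(\tilde\partial)-\tilde\partial\,\omega_i(\partial)$. So the $\partial_i$ commute with each other and with $d/ds$. Their common kernel is algebraic over $\mathbb C(s)$.

The $\partial_i$ preserve the space $U$ of solutions lying in $\mathcal L$. They therefore annihilate the coefficients of the monic differential operator with solution space $U$. These coefficients are thus algebraic, and $U$ is stable under $G^0$. Since $U$ contains $R_0$ and $T\subset G^0$, it contains every solution.

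The $\partial_i$ now restrict to commuting elements of the Lie algebra of $G$. They generate a connected commutative algebraic subgroup whose fixed field is algebraic over $\mathbb C(s)$. By the Galois correspondence, this subgroup is $G^0$.

## References

Equation numbers for [4] and [5] refer to the arXiv versions.

[1] Forrester P J 2010 *Log-Gases and Random Matrices* (Princeton, NJ: Princeton University Press)

[2] Forrester P J and Kumar S 2019 Recursion scheme for the largest β-Wishart-Laguerre eigenvalue and Landauer conductance in quantum transport, arXiv:1906.12074

[3] Vivo P 2011 Largest Schmidt eigenvalue of random pure states and conductance distribution in chaotic cavities *J. Stat. Mech.* P01022

[4] Forrester P J and Kumar S 2020 Differential recurrences for the distribution of the trace of the β-Jacobi ensemble, arXiv:2011.00787

[5] Forrester P J and Kumar S 2024 Computation of marginal eigenvalue distributions in the Laguerre and Jacobi β ensembles, arXiv:2402.16069

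[6] Khoruzhenko B A, Savin D V and Sommers H-J 2009 Systematic approach to statistics of conductance and shot-noise in chaotic cavities *Phys. Rev. B* **80** 125301

[7] Kumar S and Pandey A 2010 Conductance distributions in chaotic mesoscopic cavities *J. Phys. A: Math. Theor.* **43** 285101

[8] Forrester P J and Rains E M 2012 A Fuchsian matrix differential equation for Selberg correlation integrals *Commun. Math. Phys.* **309** 771

[9] Forrester P J 2009 A random matrix decimation procedure relating $\beta=2/(r+1)$ to $\beta=2(r+1)$ *Commun. Math. Phys.* **285** 653

[10] Adachi S 2026 Asymptotic analysis of the confluent Dotsenko–Fateev system, arXiv:2610.16970

[11] Dotsenko V S and Fateev V A 1985 Four-point correlation functions and the operator algebra in 2D conformal invariant theories with central charge $C\le1$ *Nucl. Phys. B* **251** 691

[12] van der Put M and Singer M F 2003 *Galois Theory of Linear Differential Equations* (Berlin: Springer)

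[13] Mitschi C 1996 Differential Galois groups of confluent generalized hypergeometric equations: an approach using Stokes multipliers *Pacific J. Math.* **176** 365

[14] Balser W, Jurkat W B and Lutz D A 1981 On the reduction of connection problems for differential equations with an irregular singular point to ones with only regular singularities, I *SIAM J. Math. Anal.* **12** 691

[15] Beukers F and Heckman G 1989 Monodromy for the hypergeometric function ${}_nF_{n-1}$ *Invent. Math.* **95** 325

[16] Shephard G C and Todd J A 1954 Finite unitary reflection groups *Canad. J. Math.* **6** 274

[17] Rosenlicht M and Singer M F 1977 On elementary, generalized elementary, and Liouvillian extension fields, in *Contributions to Algebra* (New York: Academic Press) p 329

[18] Rosenlicht M 1976 On Liouville's theory of elementary functions *Pacific J. Math.* **65** 485
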